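# Non-asymptotic error bounds for sampling with a few stiff directions

Claude

*Autonomous unpublished manuscript*

**Abstract**. We consider sampling from a density $e^{-f}$ whose Hessian has, at each point, at most $r$ large eigenvalues. The corresponding eigenvectors are unknown and may vary from point to point, and no bound is placed on the oscillation of the Hessian. We show that the large eigenvalues enter the cost of sampling only through their logarithm. For strongly log-concave densities, and more generally under a log-Sobolev inequality and a lower Hessian bound, $\mathrm{poly}(r,\log(d\kappa/\varepsilon))\,\kappa_r\sqrt d$ evaluations of $f$ and $\nabla f$ suffice, without a warm start. Here $\kappa$ is the condition number and $\kappa_r$ is the condition number with the $r$ largest eigenvalues discarded.

## 1. Introduction

Error bounds for gradient-based MCMC typically grow polynomially with the condition number $\kappa$ of the target density. For underdamped Langevin MCMC the bound of [2] is quadratic in $\kappa$. Zajic [1] gave a linear bound by scaling the friction with the Hessian of $f$ at a well-chosen point, under the assumption that the Hessian is nearly constant.

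The motivation offered in [1] is a sensor which is far more accurate along some coordinates than along others. A few accurate measurements produce a few large Hessian eigenvalues, and one would like not to pay for their size. When the measurements are nonlinear, however, the stiff directions turn as the state moves. The Hessian then oscillates by an amount comparable to its norm, and it can happen that no constant scaling reduces the condition number at all.

In this work we remove the assumption on the oscillation, and with it the polynomial dependence upon the large eigenvalues. Our bound is the $\kappa\sqrt d$ rate of the proximal sampler [5] with $\kappa$ replaced by $\kappa_r$, at the price of a factor polynomial in $r$ and in logarithms. For instance, with one stiff direction, $\kappa_1=2$ and $\kappa$ any fixed power of $d$, the cost is $\widetilde O(\sqrt d)$. The earlier bounds known to us for this class are either polynomial in $\kappa$ or superlinear in $d$.

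Two observations are responsible for the result. The first is that convexity limits how the stiff directions can turn. On the scale of one step of the sampler, all relevant gradients lie close to a single subspace of dimension about $r\log\kappa$. This is not yet an algorithm, since a stiff direction may be active only in a thin layer which samples almost never visit. The second observation deals with this. Either a simple randomized search finds a missing direction, or the subspace found so far already permits sampling to very high accuracy.

The paper is organized as follows. Section 2 gives the assumptions, the results we borrow and the algorithm. Section 3 states and proves the bound, with the supporting lemmas at its end.

We mention here the closest earlier work. Our outer iteration is the proximal sampler of [3,4], and our rejection step follows an idea of [5]. Recent samplers improve on the $\sqrt d$ rate, even to a subpolynomial one [6,7,8], but they either fix $\kappa$ or depend on it polynomially. General log-concave samplers depend polylogarithmically on $\kappa$ but superlinearly on $d$ [9,10]. The cost of learning a constant preconditioner is studied in [11]. Splitting the space into a small informed subspace and a Gaussian complement is the idea behind likelihood-informed MCMC [12], where one subspace serves the whole distribution. In optimization, [13,14] exploit outlying eigenvalues for non-quadratic functions, under bounds on the variation of the Hessian which enter the rates polynomially.

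## 2. Background and Algorithm

The density of interest is $p^*\propto e^{-f}$ on $\mathbb R^d$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. We write $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ for the eigenvalues of $\nabla^2f(x)$. We are given constants $0<m\le\beta\le L$ and $\alpha\in[-\beta,\beta]$, and an integer $1\le r\le d$, for which the following hold.

(A1) The function $f$ is twice continuously differentiable and $\alpha I\preceq\nabla^2f(x)\preceq LI$ for all $x$.

(A2) The density $p^*$ satisfies the log-Sobolev inequality $\mathrm{KL}(p\,\|\,p^*)\le\frac1{2m}E_p|\nabla\log(p/p^*)|^2$.

(A3) For each $x$, at most $r$ eigenvalues of $\nabla^2f(x)$ exceed $\beta$.

If $f$ is $m$-strongly convex, as in [1,2], then (A2) holds and one may take $\alpha=m$. We set $\kappa=L/m$ and $\kappa_r=\beta/m$. We also fix a number $d_r\in[1,d]$ with

$$\sum_{i>r}(\lambda_i(x)-\alpha)\le2\beta d_r\qquad\text{for all }x.$$

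The choice $d_r=d$ is always allowed. Finally, we are given a point $x^0$ and a bound $E_{p^*}|X-x^0|^2\le\mathcal D^2$.

As an example, let $f=f_0+\sum_{i=1}^r\psi_i(c_i(x))$, with measurement functions $c_i$ and convex losses $\psi_i$. The Hessian is a positive semidefinite matrix of rank at most $r$ plus $\nabla^2f_0+\sum\psi_i'\nabla^2c_i$. Thus $\beta$ need only bound the norm of the latter matrix, however large the $\psi_i''$ are.

For a specific instance, take $f(x)=\frac12|x|^2+\psi(|x|)$, where $\psi$ is convex, vanishes on $[0,R]$, and has $\psi'\le R$ and $\max\psi''=L-1$. Then (A3) holds with $r=1$ and $\kappa_1=2$. The second derivative of $f$ in any fixed direction takes both the values $1$ and $L$. Hence no linear change of variables brings the condition number below $L$.

The proximal sampler with step size $h$ moves from $x^i$ to $x^{i+1}$ by drawing $y\sim N(x^i,hI)$ and then drawing $x^{i+1}$ from the density proportional to $e^{-U}$, where

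$$U(x)=f(x)+\frac{|x-y|^2}{2h}. \tag{1}$$

Below, $\gamma$ denotes standard Gaussian measure and $G$ the standard normal distribution function. We shall use four known results.

(F1) Under (A2), each step of the proximal sampler divides the KL divergence to $p^*$ by at least $(1+mh)^2$ [4].

(F2) Under (A2), $W_2^2(p,p^*)\le\frac2m\mathrm{KL}(p\,\|\,p^*)$ [16].

(F3) If $A_0,A_1$ are convex sets with $\gamma(A_i)\ge G(\sigma_i)$, and $0\le\theta\le1$, then $\gamma((1-\theta)A_0+\theta A_1)\ge G((1-\theta)\sigma_0+\theta\sigma_1)$ [17].

(F4) Let $I\preceq\nabla^2W\preceq\Lambda I$ on $\mathbb R^p$, and let a point with $|\nabla W|\le1$ be given. Then $e^{-W}$ can be sampled to total variation error $\delta$ with $\mathrm{poly}(p,\log(\Lambda/\delta))$ evaluations of $W$ [9].

The task is to sample from $e^{-U}$ cheaply. For an accuracy $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$, we set

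$$\ell=\Big\lceil C_0\log\frac{2d\kappa(1+m\mathcal D^2)}{\varepsilon}\Big\rceil,\qquad b=\frac1{r^4\ell^9\sqrt{d_r}},\qquad \eta=\frac b{2\beta},\qquad \frac1h=\frac1\eta-\alpha,$$

$$n=1+\Big\lceil\frac{\ell}{mh}\Big\rceil,\qquad k=3r\ell,\qquad M=2r\ell+2bd_r,\qquad s=\frac1\ell,\qquad \tau=\frac s{8M},\qquad J=4^\ell.$$

Given an approximate minimizer $\hat x$ of $U$, define

$$\phi(u)=U(\hat x+\sqrt\eta\,u)-U(\hat x)-\sqrt\eta\,\langle\nabla U(\hat x),u\rangle-\tfrac12|u|^2. \tag{2}$$

Its Hessian is $\eta(\nabla^2f-\alpha I)\succeq0$. We call a convex $C^2$ function *normalized* if, like $\phi$, it vanishes at the origin together with its gradient. The Legendre transform $\phi^*(g)=\sup_u(\langle g,u\rangle-\phi(u))$ of such a function is nonnegative and satisfies

$$\phi^*(\nabla\phi(u))=\langle\nabla\phi(u),u\rangle-\phi(u),\qquad \phi^*(\theta g)\le\theta\phi^*(g)\quad(0\le\theta\le1). \tag{3}$$

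We also use $\Psi(t,u)=t\phi(u/t)$ for $t>0$. This function is nonnegative and jointly convex. With $g=\nabla\phi(u/t)$, its derivatives are $\nabla_u\Psi=g$ and $\partial_t\Psi=-\phi^*(g)$.

Let $\nu$ be the probability measure proportional to $e^{-\phi}\gamma$. For a subspace $V$, let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $\gamma_V$ and $\gamma_\perp$ be the standard Gaussian measures on $V$ and $V^\perp$. For $z\in V^\perp$ put

$$Z(z)=\int e^{-\phi(v+z)}\gamma_V(dv),\qquad \nu_z(dv)=\frac{e^{-\phi(v+z)}}{Z(z)}\gamma_V(dv).$$

The marginal of $\nu$ on $V^\perp$ is proportional to $Z\gamma_\perp$, and $\nu_z$ is the conditional law of the component in $V$.

**Algorithm**:

For $i=0,1,\dots,n-1$, carry out the following steps.

1. Draw $y\sim N(x^i,hI)$. Find $\hat x$ with $\sqrt\eta\,|\nabla U(\hat x)|\le e^{-\ell}$, and define $\phi$ by (2).

2. Set $V=\{0\}$. Repeat the following trial until $\ell^3$ consecutive trials leave $V$ unchanged.
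   - Draw $z,z'\sim\gamma_\perp$ independently, and then $v\sim\nu_z$.
   - For $0\le j\le J$ let $z_j=z\cos\frac{j\pi}{2J}+z'\sin\frac{j\pi}{2J}$, $t_j=1+\frac{j\tau}J$ and $\Psi_j=\Psi(t_j,v+z_j)$. By bisection, always keeping the half with the larger increment, find $j$ with $\Psi_j-\Psi_{j-1}\ge(\Psi_J-\Psi_0)/J$.
   - Let $g=\nabla\phi((v+z_j)/t_j)$. Replace $V$ by $V+\mathbb Rg$ if
$$k\ell\,|\Pi g|\ge s+\tau\phi^*(g). \tag{4}$$

3. Let $\hat Z_0$ be the largest of the estimates $\hat Z(z)$ of $Z(z)$ at $3\ell$ independent points $z\sim\gamma_\perp$. Then, at most $500\ell$ times, draw $z\sim\gamma_\perp$ and accept it with probability $\min\{1,\hat Z(z)/(11\hat Z_0)\}$, stopping at the first acceptance.

4. Draw $v\sim\nu_z$ and set $x^{i+1}=\hat x+\sqrt\eta\,(v+z)$.

The point $\hat x$ is supplied by Lemma 2. The draws from $\nu_z$ and the estimates $\hat Z(z)$ are supplied by Lemma 3. The algorithm gives up and returns $x^0$ if $\sqrt\eta\,|\nabla f(y)|>e^\ell$ in Step 1, if a draw from $\gamma_\perp$ has norm above $e^\ell$, or if Step 3 accepts nothing. Otherwise it returns $x^n$. We denote the law of the output by $p^{(n)}$.

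## 3. Theorem Statement and Proof

We first introduce the notation needed to say when a subspace is large enough. Let

$$\Phi(t,z)=-\log\int e^{-\Psi(t,v+z)}\gamma_V(dv),$$

so that $Z(z)=e^{-\Phi(1,z)}$. For $\sigma\in\mathbb R$, let $Q(t,\sigma)$ be the least number $q$ such that $\gamma_\perp\{z:\Phi(t,z)\le q\}\ge G(\sigma)$. When $\sigma$ is a standard normal variable, $Q(t,\sigma)$ has the law of $\Phi(t,z)$ under $\gamma_\perp$. We call $V$ *good* if

$$Q(1+\tau,1)\le Q(1,0)+s.$$

**Theorem 1.** Under (A1)–(A3), it holds that $\|p^{(n)}-p^*\|_{TV}\le\varepsilon$. On every run the algorithm makes at most

$$(r\ell)^{C}\,\kappa_r\sqrt{d_r}\ \le\ (r\ell)^{C}\,\kappa_r\sqrt d$$

queries, where $C$ is an absolute constant.

**Remark:** The condition in [1] is that $\|\nabla^2f(x)-H\|\le\frac12\lambda_{\min}(H)$ for a fixed matrix $H$. In the coordinates $H^{1/2}x$ this gives $\kappa\le3$. Given $H$, Theorem 1 allows the Hessian to contain in addition a state dependent positive semidefinite term of rank $r$, at a cost polylogarithmic in its size.

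Polynomial dependence on $r$ and on $\kappa_r$ cannot be avoided. This follows from the $\Omega(\min\{d,\sqrt\kappa\})$ lower bound for Gaussian densities [15], applied once in dimension $r$ and once with condition number $\kappa_r$.

**Proof:** We take $C_0$ so large that each of $d$, $\kappa$, $1+m\mathcal D^2$, $1/\varepsilon$, $1/b$ and $n$ is at most $e^{\ell/10}$. Throughout, $\ell$ may be assumed to exceed any given absolute constant. Note that $\frac23\eta\le h\le2\eta$. Hence $mh\le1$ and $n=O(r^4\ell^{10}\kappa_r\sqrt{d_r})$.

We begin with the exact proximal sampler started at $x^0$. By convexity of the KL divergence, the divergence of $N(x^0,hI)$ from $p^**N(0,hI)$ is at most $\mathcal D^2/(2h)$. By data processing, the same bound holds for the divergence of the law of $x^1$ from $p^*$. By (F1), the divergence after $n$ steps is at most

$$e^{-(n-1)mh}\,\frac{m\mathcal D^2}{2mh}\le e^{-4\ell/5}.$$

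By Pinsker's inequality, the exact chain ends within $\varepsilon/2$ of $p^*$.

Along the exact chain, (F2) gives $E|x^i-x^0|^2\le2\mathcal D^2(1+1/(mh))$. Since $E_{p^*}\nabla f=0$, we have $|\nabla f(y)|\le L(|y-x^0|+\mathcal D)$. Therefore

$$\eta\,E|\nabla f(y)|^2=O\big(\kappa^2(m\mathcal D^2+d)\big)\le e^\ell,$$

and at each step the event $\sqrt\eta\,|\nabla f(y)|>e^\ell$ has probability at most $e^{-\ell}$.

It now suffices to show that, outside this event, one iteration uses $\mathrm{poly}(r,\ell)$ queries and samples $e^{-U}$ with error $O(e^{-\ell})$. The algorithm can then be coupled to agree with the exact chain, except with probability $O(ne^{-\ell})\le\varepsilon/2$.

Consider Step 1. The Hessian of $u\mapsto U(y+\sqrt\eta\,u)$ lies between $I$ and $2e^\ell I$ and has at most $r$ eigenvalues above $2$. The minimizer of this function has norm at most $e^\ell$. Hence $O(\ell)$ applications of Lemma 2 produce $\hat x$.

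In the variable $u$ of (2), the density $e^{-U}$ is proportional to $e^{-\langle\xi,u\rangle}\nu$, where $|\xi|\le e^{-\ell}$. As $\nu$ is $1$-strongly log-concave, its log-Sobolev inequality and Pinsker's inequality show that this law is within $|\xi|/2$ of $\nu$. It is therefore enough to sample $\nu$.

Every Hessian of $\phi$ has norm at most $e^\ell$. Apart from the largest $r$, its eigenvalues are at most $b$ and have sum at most $bd_r$. In particular,

$$\log\det(I+2\nabla^2\phi)\le M. \tag{5}$$

Next we bound the dimension of $V$. Suppose that $g$ satisfies (4), and let $\bar g=sg/(s+\tau\phi^*(g))$. By (3) and (4),

$$\phi^*(\bar g)\le\frac s\tau=8M,\qquad \mathrm{dist}(\bar g,V)\ge\frac1{k\ell^2}.$$

Our parameters satisfy $bM\le k/(r^4\ell^9)$. For large $\ell$ this gives $17\sqrt{8kbM}\le1/(k\ell^2)$. We also have $k\ge r\log_2(e^\ell/b)$. By Lemma 1, $V$ is enlarged fewer than $k$ times, whatever the random draws are.

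Step 2 thus consists of at most $k\ell^3$ trials, and each bisection uses $O(\ell)$ queries. Together with Lemma 3, this proves the bound on the number of queries.

For the error, we replace the outputs of Lemma 3 by exact draws from $\nu_z$ and by estimates satisfying (6) below. We also disregard the restriction $|z|\le e^\ell$. Each replacement changes the law of the iteration by $O(e^{-\ell^2})$, and there are $e^{O(\ell)}$ of them.

By Lemma 4, a subspace which is not good survives $\ell^3$ trials with probability at most $e^{-\ell^2/100}$. At most $k$ subspaces occur. Hence Step 2 ends with a good subspace, except with probability $e^{-2\ell}$. We fix such a subspace.

Let $q=Q(1,0)$ and $B=\{z:Z(z)>e^{1-q}\}$. By Lemma 5, with $\sigma$ standard normal,

$$\int_Be^qZ\,d\gamma_\perp\le E\big[e^{4s|\sigma|}1_{\{|\sigma|\ge\ell/4\}}\big]\le e^{-3\ell}.$$

On the other hand, $Z\ge e^{-q}$ with $\gamma_\perp$-probability at least $1/2$. It follows that $B$ has mass at most $2e^{-3\ell}$, both under $\gamma_\perp$ and under the marginal of $\nu$.

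Except with probability $O(e^{-2\ell})$, none of the first $3\ell$ points of Step 3 lies in $B$, and one of them has $Z\ge e^{-q}$. In that case

$$\tfrac12e^{-q}\le\hat Z_0\le2e^{1-q}.$$

Given such a value of $\hat Z_0$, each proposal is accepted with probability at least $1/(88e)>1/240$. All $500\ell$ proposals are therefore rejected with probability at most $e^{-2\ell}$.

The accepted point has density proportional to $w(z)=E\min\{\hat Z(z),11\hat Z_0\}$ with respect to $\gamma_\perp$. Outside $B$ we have $\hat Z(z)\le2e^{1-q}\le11\hat Z_0$, so that $|w-Z|\le4e^{-\ell^2}Z$ there. On $B$ we have $w\le2Z$. The law of the accepted point is thus within $O(e^{-3\ell})$ of the marginal of $\nu$. Step 4 completes it to a sample from $\nu$ with the same error. ∎

We now prove the supporting lemmas. The first is the geometric fact behind the algorithm. It may be viewed as a quantitative relative of the cylinder theorem of [18], and its proof is a volume comparison for the gradient map in the manner of Alexandrov.

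**Lemma 1.** Let $\phi$ be normalized and let $0<b\le\Lambda$. Suppose every Hessian of $\phi$ has norm at most $\Lambda$ and at most $r$ eigenvalues above $b$. Let $F>0$, and let $k\ge r\log_2(\Lambda/b)$ be a positive integer. Then there are no vectors $g_1,\dots,g_k$ with

$$\phi^*(g_i)\le F,\qquad \mathrm{dist}\big(g_i,\mathrm{span}(g_1,\dots,g_{i-1})\big)\ge17\sqrt{kbF}\qquad(1\le i\le k).$$

Consequently, the set $\{\phi^*\le F\}$ lies within distance $17\sqrt{kbF}$ of a subspace of dimension less than $k$.

**Proof:** Suppose there are such vectors, and let $E$ be their span. The simplex $S$ with vertices $0,g_1,\dots,g_k$ has volume at least $(17\sqrt{kbF})^k/k!$ in $E$. By convexity, $\phi^*\le F$ on $S$.

Let $W$ be the restriction of $\phi+\frac b2|\cdot|^2$ to $E$. Its gradient is a diffeomorphism of $E$. If $\nabla W(u)=g\in S$, then

$$F\ge\langle g,u\rangle-\phi(u)=\langle\nabla\phi(u),u\rangle-\phi(u)+b|u|^2\ge b|u|^2.$$

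Hence $S$ is covered by the image of the ball of radius $\sqrt{F/b}$ in $E$. This ball has volume at most $(2\pi eF/(kb))^{k/2}$.

By eigenvalue interlacing, $\det\nabla^2W\le(2b)^k(\Lambda/b)^r\le(4b)^k$. Comparing volumes and using $k!\le k^k$, we obtain $17\le4\sqrt{2\pi e}$, which is false. The last assertion follows by choosing the $g_i$ greedily. ∎

The next lemma is auxiliary. It uses the online Newton step of [19], with Lemma 1 controlling the determinant.

**Lemma 2.** Let $I\preceq\nabla^2W\preceq\Lambda I$ with $\Lambda\ge4$, and suppose every Hessian of $W$ has at most $r$ eigenvalues above $2$. Given a point within distance $R$ of the minimizer, one can find a point within distance $R/2$ using $O(r^2\log^4\Lambda)$ queries.

**Proof:** By rescaling we may take $R=1$. For the analysis we translate so that $W$ is normalized. Let $k'=\lceil r\log_2\Lambda\rceil$, let $1/\omega=\lceil C_1k'\log\Lambda\rceil$ for a large constant $C_1$, and let $T=\omega^{-2}$. Starting from the given point $u_0$ and $A_0=I$, iterate

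$$g_t=\frac{\nabla W(u_t)}{|A_t^{-1/2}\nabla W(u_t)|},\qquad A_{t+1}=A_t+\omega g_tg_t^T,\qquad u_{t+1}=u_t-\omega A_{t+1}^{-1}g_t,$$

stopping if a gradient vanishes. Return the point among $u_0,\dots,u_{T-1}$ with the least value of $W$. By strong convexity, it suffices to show that this value is at most $1/8$. Suppose it is not.

Let $e_t=\langle u_t,A_tu_t\rangle$ and $a_t=\langle g_t,u_t\rangle$. Then $0<a_t\le\sqrt{e_t}$ and

$$e_{t+1}\le e_t-\omega(2a_t-a_t^2)+\omega^2.$$

By induction, $e_t\le1+t\omega^2\le2$. Hence $2a_t-a_t^2\ge\frac25a_t^2$, and summing gives $\omega\sum_ta_t^2\le5$.

Put $c_t=\langle\nabla W(u_t),u_t\rangle\ge W(u_t)>1/8$ and $\bar g_t=\nabla W(u_t)/(8c_t)$. By (3), $W^*(\bar g_t)\le1/8$. In particular $|\bar g_t|^2\le\Lambda/4$. By Lemma 1, there is a subspace $E$ of dimension less than $k'$ with $\mathrm{dist}(\bar g_t,E)^2=O(k')$ for all $t$.

Since $g_t=8a_t\bar g_t$, the matrix $A_T-I$ has trace $O(\Lambda)$, and its compression to $E^\perp$ has trace $O(k')$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus $\log\det A_T=O(k'\log\Lambda)$.

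However, $\log\det A_T=T\log(1+\omega)\ge1/(2\omega)$. This is a contradiction when $C_1$ is large. ∎

For Step 3 we need estimates of $Z$ with negligible bias. We obtain them from the Poisson construction known as TPA, in the form given in [20].

**Lemma 3.** Let $\phi$ be as in (2), with $\dim V\le k$ and $|z|\le e^\ell$, and put $\delta=e^{-\ell^2}$. With $\mathrm{poly}(r,\ell)$ queries one can sample $\nu_z$ to total variation error $\delta$. At the same cost one can sample, to error $2\delta$, a random variable $\hat Z(z)$ satisfying

$$\tfrac12Z(z)\le\hat Z(z)\le2Z(z),\qquad |E\hat Z(z)-Z(z)|\le4\delta Z(z). \tag{6}$$

**Proof:** The case $V=\{0\}$ is trivial, so let $p=\dim V\ge1$. The function $W(v)=\phi(v+z)+\frac12|v|^2$ on $V$ has Hessian between $I$ and $\Lambda I$, where $\Lambda=2e^\ell$. Also $|\nabla W(0)|\le e^{2\ell}$. Repeated use of Lemma 2, with $p$ in place of $r$, gives a point $v_0$ with $|\nabla W(v_0)|\le1$. The first claim now follows from (F4).

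Let $H(v)=\frac12|v-v_0|^2$ and

$$Y(\rho)=(2\pi)^{-p/2}\int_Ve^{-W-\rho H}\,dv,$$

so that $Y(0)=Z(z)$. Put $\bar\rho=\Lambda k/\delta$ and $Y_0=e^{-W(v_0)}\bar\rho^{-p/2}$. The quadratic bounds on $W$ about $v_0$, together with Jensen's inequality, give

$$|\log(Y(\bar\rho)/Y_0)|\le\delta,\qquad Y(0)\le e^{1/2-W(v_0)}.$$

Hence $\mu=\log(Y(0)/Y(\bar\rho))$ is at most $\bar\mu=k\log\bar\rho$.

Starting from $\rho_0=0$, draw $v$ from the density proportional to $e^{-W-\rho_iH}$, and set $\rho_{i+1}=\rho_i+\zeta/H(v)$, where $\zeta$ is a fresh standard exponential variable. For $\rho\ge\rho_i$,

$$P(\rho_{i+1}>\rho\mid\rho_i)=E\,e^{-(\rho-\rho_i)H(v)}=Y(\rho)/Y(\rho_i).$$

The ratios $Y(\rho_{i+1})/Y(\rho_i)$ are therefore independent and uniform on $(0,1)$. Consequently, the number of $i\ge1$ with $\rho_i\le\bar\rho$ is Poisson with mean $\mu$.

Let $S$ be the sum of $N=\lceil C_2\bar\mu\log(1/\delta)\rceil$ independent such counts, with $C_2$ a large constant. Let $X=(1+1/N)^S$, so that $EX=e^\mu$. Weighting the law of $S$ by $Xe^{-\mu}$ gives the Poisson law with mean $(N+1)\mu$. By Chernoff's bound, the event $|S-N\mu|>N/4$ has probability at most $\delta$ under both laws. Outside this event, $|\log X-\mu|\le1/2$.

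Let $X'$ equal $e^\mu$ on this event and $X$ otherwise. Then $|EX'-e^\mu|\le\delta e^\mu$, and $\hat Z(z)=Y_0X'$ satisfies (6).

The procedure outputs $Y_0X$. We stop it after at most $3N\bar\mu$ draws, a limit which matters only on the exceptional event. Each draw is made by (F4) with error $\delta/(3N\bar\mu)$. ∎

The last two lemmas form the dichotomy described in the introduction. Along the path used in a trial, $t$ increases slightly. This penalizes gradients for which $\phi^*$ is large, so that any gradient found can be rescaled to fit Lemma 1.

**Lemma 4.** If $V$ is not good, a trial with an exact draw from $\nu_z$ enlarges $V$ with probability at least $s/100$.

**Proof:** With probability at least $\frac12(1-G(1))>1/13$, we have both $\Phi(1,z)\le Q(1,0)$ and $\Phi(1+\tau,z')\ge Q(1+\tau,1)$. For such $z$ and $z'$, the increment $\Delta=\Psi_J-\Psi_0$ satisfies

$$\int e^{-\Delta}\,\nu_z(dv)=e^{\Phi(1,z)-\Phi(1+\tau,z')}\le e^{-s}.$$

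By Markov's inequality, $\Delta>s/2$ with conditional probability at least $1-e^{-s/2}\ge s/4$. Hence $P(\Delta>s/2)\ge s/52$.

Write $\theta=\pi/(2J)$, $\dot z_j=-z\sin j\theta+z'\cos j\theta$ and $g_j=\nabla\phi((v+z_j)/t_j)$. We claim that, except with probability $O(e^{-\ell})$,

$$|z|,|z'|\le e^\ell\qquad\text{and}\qquad\langle g_j,\dot z_j\rangle\le\frac{k\ell}8|\Pi g_j|\quad\text{for }1\le j\le J. \tag{7}$$

The bounds on $z$ and $z'$ follow from Markov's inequality. When $|z|\le e^\ell$, the mode of $\nu_z$ has norm at most $|\nabla\phi(z)|\le e^{2\ell}$. By strong log-concavity, the mean square distance of $v$ from the mode is at most $\dim V$. Thus $|v|\le e^{3\ell}$, except with probability $O(e^{-\ell})$.

For each *fixed* $v$, the vector $g_j$ is a function of $z_j$, and $\dot z_j\sim\gamma_\perp$ is independent of $z_j$. The $j$th inequality in (7) then fails with probability at most $e^{-(k\ell)^2/128}$.

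It remains to account for the dependence of $v$ upon $z$. By the Hessian bound, the Lebesgue density of $\nu_z$ is at most $((1+e^\ell)/2\pi)^{(\dim V)/2}\le e^{k\ell}$, uniformly in $z$. The ball $|v|\le e^{3\ell}$ in $V$ has volume at most $e^{4k\ell}$. By Fubini's theorem, the probability that $v$ lies in this ball and one of the $J$ inequalities fails is at most

$$Je^{5k\ell-(k\ell)^2/128}\le e^{-\ell}.$$

This proves the claim.

With probability at least $s/100$, therefore, (7) holds and $\Delta>s/2$. Let $j$ be the index found by bisection. Convexity of $\Psi$ gives

$$\frac\Delta J\le\Psi_j-\Psi_{j-1}\le\langle g_j,z_j-z_{j-1}\rangle-\frac\tau J\phi^*(g_j).$$

Since $z_j-z_{j-1}=(1-\cos\theta)z_j+(\sin\theta)\dot z_j$ and $|z_j|\le2e^\ell$, it follows that

$$\frac s2+\tau\phi^*(g_j)\le\frac\pi2\Big(\theta e^\ell+\frac{k\ell}8\Big)|\Pi g_j|\le\frac{k\ell}2|\Pi g_j|.$$

This implies (4). ∎

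Goodness concerns only events of constant probability, yet it controls the whole lower tail of $\Phi$. The use of (F3) for lower tails of convex functions is due to Paouris and Valettas [21]. Here we need it jointly in $t$ and $z$.

**Lemma 5.** If $V$ is good, then $Q(1,\sigma)\ge Q(1,0)-4s|\sigma|$ for all $\sigma\in\mathbb R$.

**Proof:** By Prékopa's theorem, $\Phi$ is jointly convex. Take two points $(t_0,\sigma_0)$ and $(t_1,\sigma_1)$, and let $A_i=\{z:\Phi(t_i,z)\le Q(t_i,\sigma_i)\}$. For $z\in(1-\theta)A_0+\theta A_1$,

$$\Phi((1-\theta)t_0+\theta t_1,z)\le(1-\theta)Q(t_0,\sigma_0)+\theta Q(t_1,\sigma_1).$$

Together with (F3), this shows that $Q$ is jointly convex. It is also finite, nonnegative, nonincreasing in $t$ and nondecreasing in $\sigma$. A subgradient at $(1,0)$ therefore gives $a,c\ge0$ with

$$Q(t,\sigma)\ge Q(1,0)-a(t-1)+c\sigma. \tag{8}$$

It suffices to show that $c\le4s$, and we may assume $c>0$. Since $V$ is good, (8) at the point $(1+\tau,1)$ gives $c\le s+a\tau$.

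To bound $a$, let $\psi(u)=\Psi(\frac12,u)$ and $W(u)=\psi(u)+\frac12|u|^2$. Convexity gives $\langle\nabla\psi(u),u\rangle\ge\psi(u)$, and so $\frac12|\nabla W|^2\ge W$. Changing variables by $\nabla W$ and using (5),

$$(2\pi)^{d/2}=\int e^{-|\nabla W|^2/2}\det\nabla^2W\,du\le e^M\int e^{-W}du.$$

That is, $E\,e^{-Q(1/2,\sigma)}=\int e^{-\psi}d\gamma\ge e^{-M}$ for $\sigma$ standard normal.

By (8), $Q(\frac12,\sigma)\ge a/4$ unless $c\sigma\le-a/4$. As $Q\ge0$, we conclude that

$$e^{-M}\le e^{-a/4}+e^{-a^2/(32c^2)}.$$

One of the two terms on the right is at least $e^{-2M}$. Hence $a\le8M$ or $a\le8c\sqrt M$, and in either case $a\le8M(1+c)$. Recalling that $\tau=s/(8M)$, we obtain $c\le s+s(1+c)$. Since $s\le1/2$, this gives $c\le4s$. ∎

## 4. Conclusion

We have shown that a few large Hessian eigenvalues enter the cost of sampling only polylogarithmically, even when their eigenvectors are unknown and depend upon the state. No bound on the oscillation of the Hessian is needed, and the Hessian is never evaluated. When $r$, $\kappa_r$ and $d_r$ are bounded, the whole query cost is polylogarithmic.

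The result is a complexity bound, and we have not tried to make its constants or exponents practical. It also does not reach the subpolynomial dimension dependence available when there are no stiff directions [7,8], nor the $\sqrt{\kappa_r}$ dependence suggested by the Gaussian case. We do not know whether either can be attained under (A3).
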